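# Limits on the Fisher information obtainable from correlated multiplicative noise in the Langevin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information about the input that is carried by one stationary observation of $N$ identical Langevin units with purely multiplicative noise. A fraction $\varepsilon$ of the noise, bounded away from one, is private. The rest comes from $d\le N$ shared sources, with an arbitrary pattern of positive and negative correlations. We prove that for $\varepsilon>0$ no pattern yields more than a constant times $d^{1/4}(N/\varepsilon)^{3/4}$. When the noise is weak (relaxation rate $\lambda$ and noise magnitude $\alpha$ with $\lambda\ge25\alpha^2$), an explicit pattern attains this order for $(N/\varepsilon)^{1/5}\le d\le\varepsilon^{1/3}N$. At fixed $\varepsilon>0$, extensive information thus requires an extensive number of sources, whatever the signs of the correlations. For weak noise and $\varepsilon=0$, the same pattern gives information of order at least $N^2$. These results are compared with those of the maximum entropy method and of the Gaussian approximation.

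PACS number(s): 05.10.Gg, 05.40.Ca, 89.70.Cf

## 1 Introduction

The accuracy with which an input $H$ can be read from $N$ fluctuating variables is limited, through the Cramér–Rao inequality, by the Fisher information

$$
g^{(N)}=E\left[\left(\frac{\partial\ln p(\{x_i\})}{\partial H}\right)^2\right]. \tag{1}
$$

Hasegawa [1] calculated its generalizations for the distribution that maximizes the Tsallis entropy at a given mean pair correlation $s$. For every entropic index, the information about the mean was found to obey

$$
\frac{g^{(N)}}{g^{(1)}}=\frac{N}{1+(N-1)s}. \tag{2}
$$

Negative correlation is then beneficial, and the benefit diverges as $s$ approaches $-1/(N-1)$.

The microscopic system discussed in Ref. [1] is the Langevin model. With multiplicative noise only, it reads

$$
dx_i=(-\lambda x_i+H)\,dt+\alpha\,x_i\circ dU_i\qquad(i=1,\dots,N). \tag{3}
$$

Here $\lambda,\alpha,H>0$, the $U_i$ are correlated standard Brownian motions, and the equation is in the Stratonovich sense. No general formula for its stationary distribution is known. In Refs. [1,2], Eq. (2) is offered as an alternative to the Gaussian treatment of multiplicative noise by Abbott and Dayan [3], in which the information is always at least proportional to $N$.

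Other studies have clarified the role of nonlinear readouts in Gaussian populations [4], identified the correlations that limit linear readouts [5], and optimized the linear Fisher information over correlation matrices [6]. They use Gaussian statistics or the first two moments, and so give no upper bound on Eq. (1) for the model (3).

In this paper we ask how much information the model (3) can carry when the correlation pattern is chosen freely. Section 2 gives an upper bound for all patterns with private noise, and a construction that matches it for weak noise over a wide range of ranks. Linear estimators and related studies are discussed in Sec. 3, and Sec. 4 concludes. The estimates needed in Sec. 2 are proved in Appendices A–C.

## 2 Correlated Langevin ensembles

### 2.1 Model and results

Let $W$ be a $d$-dimensional Brownian motion with $1\le d\le N$, and let $B_1,\dots,B_N$ be further independent Brownian motions. A *pattern* is a list of unit vectors $e_1,\dots,e_N\in\mathbb R^d$. The noise and its correlation matrix are

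$$
U_i=\sqrt{1-\varepsilon}\;e_i\cdot W+\sqrt\varepsilon\,B_i,\qquad C_{ij}=\varepsilon\delta_{ij}+(1-\varepsilon)\,e_i\cdot e_j. \tag{4}
$$

For $d=N$ this covers every correlation matrix whose eigenvalues are at least $\varepsilon$. A uniform correlation $s>0$ has $d=1$ and $\varepsilon=1-s$. A uniform correlation $s<0$ corresponds to a regular simplex, with $d=N-1$ and $\varepsilon=1+(N-1)s$.

We fix $\varepsilon_0<1$ and assume $0\le\varepsilon\le\varepsilon_0$. The letter $K$ denotes positive constants that depend only on $\lambda,\alpha,\varepsilon_0$ and may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

With time counted backward from the observation, the stationary state is

$$
x_i=H\int_0^\infty Z_i(t)\,dt,\qquad Z_i(t)=e^{-\lambda t+\alpha U_i(t)}. \tag{5}
$$

Hence $\ln H$ is a location parameter for $y_i=\ln x_i$, and $J=H^2g^{(N)}$ does not depend on $H$. We use the variational form

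$$
J=\sup_f\frac{(E[Df(y)])^2}{E[f(y)^2]},\qquad D=\sum_i\frac{\partial}{\partial y_i}, \tag{6}
$$

where $f$ is smooth and bounded with bounded gradient. Integration by parts shows that this agrees with Eq. (1) when there is a smooth positive density, as is the case for $\varepsilon>0$. Otherwise Eq. (6) is the definition.

We need three standard properties of Eq. (6).

* If a random variable $S$ satisfies $E[Df]=E[fS]$ for all $f$, then $J\le E[S^2]$.
* $J$ adds over independent groups of units.
* $J$ cannot increase when units are discarded, when several $x_i$ are replaced by their average, or when the data are multiplied by independent positive noise.

For a single unit, $2H/(\alpha^2x)$ has the gamma distribution of shape $2\lambda/\alpha^2$ [7], and $J=2\lambda/\alpha^2$.

**Theorem 1.** *For all $\lambda,\alpha>0$, all $0<\varepsilon\le\varepsilon_0$ and every pattern,*

$$
J\le K\,d^{1/4}(N/\varepsilon)^{3/4}. \tag{7}
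$$

**Theorem 2.** *Suppose that $\lambda\ge25\alpha^2$. For all $1\le d\le N$ and $0\le\varepsilon\le\varepsilon_0$ there is a pattern with*

$$
J\ge K^{-1}\min\left\{d^{1/4}(N/\varepsilon)^{3/4},\ d^4,\ N^3/d^2\right\}, \tag{8}
$$

*the first entry being omitted when $\varepsilon=0$.*

The condition of Theorem 2 includes the values $\lambda=1$, $\alpha=0.1$ used in Ref. [2]. Under this condition the two theorems determine the optimum up to constant factors:

$$
\sup_{\rm patterns}J\asymp d^{1/4}(N/\varepsilon)^{3/4}\qquad\text{for }(N/\varepsilon)^{1/5}\le d\le\varepsilon^{1/3}N. \tag{9}
$$

If $\varepsilon>0$ is fixed and the constants may depend on it, the optimum is of order $N^{3/4}d^{1/4}$ on the whole range $N^{1/5}\le d\le N$. For $\varepsilon=0$, the choice $d=\lfloor\sqrt N\rfloor$ in Eq. (8) gives

$$
J\ge N^2/K. \tag{10}
$$

### 2.2 The case of an arbitrary pattern

We prove Theorem 1, setting $H=1$ and $c=1-\varepsilon$. The idea is that strengthening the fast components of $W$ raises all the integrals (5) by nearly the same factor. This effect is quadratic in $e_i$, so it does not depend on the direction of $e_i$, and it imitates a change of $H$. The private noise hides the small remainder.

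**Shared noise**

Let $m\ge1$, and put

$$
\vartheta=\min\{1,\lambda/(16\alpha^2)\},\qquad\kappa=\lambda\vartheta/2,\qquad m_j=\lfloor me^{-\kappa j}\rfloor\quad(j=0,1,\dots).
$$

Whenever $m_j\ge1$, divide $[j,j+1]$ into $m_j$ equal intervals. For each of these finitely many intervals $I=[t_I,t_I+|I|]$, define

$$
\psi_I(t)=\frac{\sqrt{2|I|}}{2\pi}\sin\left(\frac{2\pi(t-t_I)}{|I|}\right)1_I(t),\qquad \xi_I=\int\psi_I'\,dW,\qquad a_I=\frac{4\pi^2}{\alpha^2c\,|I|}.
$$

The functions $\psi_I'$ are orthonormal. The $\xi_I$ are therefore independent standard Gaussian vectors in $\mathbb R^d$, and they are independent of $W-\sum_I\psi_I\xi_I$. The vector field $\mathcal X=\sum_Ia_I\,\xi_I\cdot\partial/\partial\xi_I$ acts by

$$
\mathcal XZ_i=h_iZ_i,\qquad h_i(t)=\alpha\sqrt c\sum_Ia_I\psi_I(t)\;e_i\cdot\xi_I. \tag{11}
$$

**Private noise**

Let $\omega(t)=\sqrt2(1-e^{-t})$ and $\zeta_i=\int\omega'\,dB_i$. Then $\zeta_i$ is a standard Gaussian variable independent of $B_i-\omega\zeta_i$, and $\partial Z_i/\partial\zeta_i=\alpha\sqrt\varepsilon\,\omega Z_i$. Put

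$$
M_{ik}=\int_0^\infty\omega^kZ_i\,dt,\qquad T_{ik}=\int_0^\infty\omega^k(1-h_i)Z_i\,dt.
$$

Appendix A proves the remainder estimate

$$
\|T_{ik}/M_{i1}\|_4\le Km^{-1/2}\qquad(k=0,1). \tag{12}
$$

Since $\mathcal Xy_i=1-T_{i0}/M_{i0}$ and $\partial y_i/\partial\zeta_i=\alpha\sqrt\varepsilon\,M_{i1}/M_{i0}$, we have the exact identity

$$
Df=\mathcal Xf+\sum_i\frac{T_{i0}}{\alpha\sqrt\varepsilon\,M_{i1}}\frac{\partial f}{\partial\zeta_i}.
$$

Gaussian integration by parts gives $E[Df]=E[f\,(S_0+\sum_{i\ge1}S_i)]$, with

$$
S_0=\sum_Ia_I(|\xi_I|^2-d),\qquad S_i=\frac{\zeta_iT_{i0}}{\alpha\sqrt\varepsilon\,M_{i1}}-\frac{T_{i1}}{M_{i1}}+\frac{T_{i0}M_{i2}}{M_{i1}^2}.
$$

This step is justified by Eq. (12), the inequality $M_{i2}\le\sqrt2M_{i1}$, and the boundedness of the derivatives of $y_i$ with respect to $\xi_I$ and $\zeta_i$.

**Fisher information**

Given $W$, the variables $S_1,\dots,S_N$ are independent. They also have conditional mean zero, as integration by parts in $\zeta_i$ shows. Since $S_0$ is a function of $W$, all $N+1$ terms are orthogonal. We have $E[S_0^2]=2d\sum_Ia_I^2\le Kd\sum_jm_j^3$, and Eq. (12) gives $E[S_i^2]\le K/(\varepsilon m)$. Therefore

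$$
J\le K\left(d\,m^3+\frac{N}{\varepsilon m}\right).
$$

The choice $m=[N/(\varepsilon d)]^{1/4}\ge1$ proves Theorem 1. ∎

### 2.3 The case of pairwise differences

We now assume $\lambda\ge25\alpha^2$ and prove Theorem 2.

**Blocks**

Fix a large integer $n$, and let $r=\max\{1,\lceil\varepsilon n^3\rceil\}$. A *block of size $m$* uses $m$ sources $W_1,\dots,W_m$. For each ordered pair $a\ne b$ it contains $r$ units with $e_i\cdot W=(W_b-W_a)/\sqrt2$. Let $\bar x_{ab}$ be the average of these units, and put

$$
Y_{ab}=\bar x_{ab}\exp\left(n^{-3/2}\zeta_{ab}-n^{-3}/2\right),
$$

where the $\zeta_{ab}$ are auxiliary independent standard Gaussian variables.

Let $J_m$ be the information (6) of $(Y_{ab})_{a\ne b}$. It is nondecreasing in $m$ and does not exceed the information of the block. Taking $S=n^{3/2}\sum\zeta_{ab}$ shows that

$$
J_m\le m^2n^3. \tag{13}
$$

Introduce

$$
\sigma^2=\frac{\alpha^2(1-\varepsilon)}2,\quad \ell=\lambda-\frac{\varepsilon\alpha^2}2,\quad w(t)=e^{-\ell t},\quad u_a=e^{-\sigma W_a},\quad v_a=e^{\sigma W_a}.
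$$

Equation (5) yields

$$
E[Y_{ab}\mid W]=HX_{ab},\qquad X_{ab}=\int_0^\infty w\,u_av_b\,dt. \tag{14}
$$

The diagonal entries $HX_{aa}=H/\ell$ do not fluctuate, but no unit measures them. The matrix $X$ is close to one of low rank, however, so its diagonal is strongly constrained by the other entries. We use a determinant to detect whether a proposed diagonal is the right one.

**A determinant statistic**

For a constant $A\ge1$, put

$$
\tau=A/n,\qquad z=n\tau^2,\qquad\chi=\tau^2+\tau/\sigma.
$$

Set $Y_{aa}=1/\ell$, the value appropriate to $H=1$, and define

$$
\Delta=\det\left[\theta\delta_{ab}-\frac{Y_{ab}+\chi}{z}\right]_{a,b=1}^m. \tag{15}
$$

Its moments are tractable when $m$ is drawn independently from the Poisson distribution $\pi_m=e^{-n}n^m/m!$. Appendices B and C prove the following.

**Lemma.** *There are $A$ and an integer $n_0$, depending only on $\lambda,\alpha,\varepsilon_0$, with the following property. For each $n\ge n_0$ there is a constant $\theta$ such that, at $H=1$ and with $m$ Poisson distributed,*

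$$
E[\Delta]\ne0,\qquad E[\Delta^2]\le2(E[\Delta])^2,\qquad|E[D\Delta]|\ge\frac{|E[\Delta]|}{2\ell\tau^2}. \tag{16}
$$

*Here $D=\sum_{a\ne b}\partial/\partial\ln Y_{ab}$. For each $m$, the variable $D\Delta$ is integrable.*

For fixed $m$, multiply $\Delta$ by a smooth cutoff in the variables $(\ln Y_{ab})/L$, apply Eq. (6), and let $L\to\infty$. This gives

$$
|E[D\Delta\mid m]|\le J_m^{1/2}\,E[\Delta^2\mid m]^{1/2}.
$$

Averaging over $m$ and using the Cauchy–Schwarz inequality and Eq. (16), we obtain

$$
\sum_m\pi_mJ_m\ge\frac{n^4}{8\ell^2A^4}.
$$

By Eq. (13) and the Poisson tail bound, the terms with $m>2n$ have a sum that tends to zero as $n\to\infty$. The other terms sum to at most $J_{2n}$. After increasing $n_0$, we conclude that

$$
J_{2n}\ge n^4/K\qquad(n\ge n_0). \tag{17}
$$

**Assembly of the ensemble**

Let

$$
n_*=\min\{[N/(\varepsilon d)]^{1/4},\ d,\ N/d\}\ge1.
$$

The minimum in Eq. (8) equals $dn_*^3$.

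If $n_*<4n_0$, give $d$ of the units orthonormal vectors. These units are independent, so $J\ge2\lambda d/\alpha^2\ge dn_*^3/K$.

Otherwise let $n=\lfloor n_*/4\rfloor$, and form $\lfloor d/(2n)\rfloor\ge d/(4n)$ blocks of size $2n$ on disjoint sets of sources. The number of units required is at most

$$
\frac d{2n}\,4n^2(1+\varepsilon n^3)=2dn+2\varepsilon dn^4\le\frac N2+\frac N{128}.
$$

The blocks are independent, so Eq. (17) gives $J\ge dn_*^3/K$. In both cases the remaining units may be given arbitrary vectors. This proves Theorem 2. ∎

## 3 Discussion

### 3.1 Linear estimators

The information in Eq. (9) is mostly inaccessible to linear estimators when $d\ll N/\varepsilon$. For $\lambda>\alpha^2$, the stationary moment equations of Eq. (3) give the mean $\mu=H/(\lambda-\alpha^2/2)$ and

$$
{\rm Cov}(x_i,x_j)=\mu^2\sum_{k\ge1}(\rho\,C_{ij})^k,\qquad\rho=\frac{\alpha^2}{2\lambda-\alpha^2}.
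$$

By the Schur product theorem, each term is a positive semidefinite matrix. If $\sum_ib_i=1$, the $d\times d$ matrix $\sum_ib_ie_ie_i^T$ has trace one, and hence $\sum_{ij}b_ib_j(e_i\cdot e_j)^2\ge1/d$. The term $k=2$ then shows that every unbiased linear estimator obeys

$$
{\rm Var}(\hat H)\ge\frac{\rho^2(1-\varepsilon)^2H^2}{d}.
$$

Linear estimators thus recover information of order at most $d$. In the regime of Eq. (9), the optimal full information is larger by a factor of order at least $[N/(\varepsilon d)]^{3/4}$.

### 3.2 Comparison with related studies

Equation (2) concerns a maximum-entropy distribution, and our results do not contradict it as such. They limit its transfer to the model (3), with $s$ read as the mean correlation of the noise. Every pattern with $\sum_ie_i=0$ has $1+(N-1)s=\varepsilon$, so Eq. (2) would give information of order $N/\varepsilon$. The Gaussian approximation [3], with covariance $\sigma_M^2\mu^2C_{ij}$, similarly gives $J=N/(\sigma_M^2\varepsilon)+2N$. These predictions fail in two ways.

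First, take two equal pools with $d=1$ and $e_i=\pm1$. The mean correlation is negative, yet Theorem 1 gives $J=O(N^{3/4})$ at fixed $\varepsilon\in(0,1)$. In particular the term $2N$ is absent, which supports the objection raised against it in Ref. [1].

Second, Theorem 1 with $d=N$ gives

$$
J\le KN\varepsilon^{-3/4}
$$

for every correlation matrix whose eigenvalues are at least $\varepsilon$. No choice of correlations therefore realizes the divergence $1/\varepsilon$. For $\lambda\ge25\alpha^2$ and $N\ge\varepsilon^{-2/3}$, Theorem 2 with $d=\lceil\varepsilon^{1/3}N\rceil$ does realize $J\ge N\varepsilon^{-2/3}/K$.

The saturation of linear estimators in Sec. 3.1 is an instance of the differential correlations of Moreno-Bote *et al.* [5]. Nonlinear readouts can restore extensive information in Gaussian populations [3,4]. Theorem 1 shows that they cannot do so in the model (3) when $d=o(N)$ and $\varepsilon\in(0,1)$ is fixed.

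Several of our tools come from earlier work. Representing the score of a diffusion by Gaussian integration by parts is standard [8]. Recovering a diagonal from the off-diagonal entries of a low-rank matrix is an old idea of factor analysis. The use of a Poisson sample size to make expectation commute with the determinant is taken from Dereziński, Liang and Mahoney [9]. The factorization in Appendix B is that of Kalman–Bucy filtering [10].

## 4 Conclusion

For the stationary Langevin model with purely multiplicative noise of the form (4) and $\varepsilon\le\varepsilon_0<1$, we have shown that

(i) for $\varepsilon>0$, the Fisher information is at most of order $d^{1/4}(N/\varepsilon)^{3/4}$, for every pattern and every noise strength;

(ii) for $\lambda\ge25\alpha^2$, this order is attained when $(N/\varepsilon)^{1/5}\le d\le\varepsilon^{1/3}N$; and

(iii) for $\lambda\ge25\alpha^2$ and $\varepsilon=0$, spatial correlation alone can raise the information to order at least $N^2$.

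We have not determined the optimum for $d\ll(N/\varepsilon)^{1/5}$ or for strong noise, and we have no upper bound for $\varepsilon=0$. When the rank is unrestricted, the gap between $N\varepsilon^{-2/3}$ and $N\varepsilon^{-3/4}$ also remains open.

## Appendix A: The remainder estimate

We prove Eq. (12), dropping the index $i$. Only the scalar Brownian motions $e_i\cdot W$ and $B_i$ enter, so no constant depends on $d$ or on the pattern. Let $k\in\{0,1\}$.

**One short interval**

Put

$$
r_I=\int_I\omega^k(t)\,[1-h(t)]\,\frac{Z(t)}{Z(t_I)}\,dt.
$$

This variable depends only on the noise increments in $I$. For $t\in I$, Eq. (11) shows that the covariance of $h(t)$ with $\alpha[U(t)-U(t_I)]$ is

$$
\alpha^2c\,a_I\psi_I(t)^2=2\sin^2\left(\frac{2\pi(t-t_I)}{|I|}\right).
$$

For centered jointly Gaussian variables, $E[Ge^{G'}]={\rm Cov}(G,G')E[e^{G'}]$. Hence

$$
|E[r_I]|=\left|\int_I\omega^k(t)\cos\left(\frac{4\pi(t-t_I)}{|I|}\right)e^{(\alpha^2/2-\lambda)(t-t_I)}dt\right|\le K|I|^2,
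$$

because the cosine has integral zero and the other factors are Lipschitz.

Since $\int_Ih\,dt=0$, we may replace $\omega^k(t)Z(t)/Z(t_I)$ by its difference from $\omega^k(t_I)$ in the term of $r_I$ containing $h$. This difference has $L^{16}$ norm at most $K|I|^{1/2}$, while $\|h(t)\|_{16}\le K|I|^{-1/2}$. It follows that $\|r_I\|_8\le K|I|$.

**One unit interval**

Write $T_k=\sum_{j\ge0}Z(j)T^{(j)}$, where

$$
T^{(j)}=\int_j^{j+1}\omega^k(1-h)\frac{Z}{Z(j)}\,dt.
$$

If $m_j\ge1$, then $T^{(j)}=\sum_{I\subset[j,j+1]}r_IZ(t_I)/Z(j)$. Replacing $r_I$ by $r_I-E[r_I]$ changes this sum by at most $K/m_j$ in $L^8$. The new sum is a martingale with $m_j$ increments, each of $L^8$ norm at most $K/m_j$. Burkholder's inequality gives

$$
\|T^{(j)}\|_8\le K(1+m_j)^{-1/2}\le Km^{-1/2}e^{\kappa j/2}. \tag{A1}
$$

This also holds when $m_j=0$, because $h$ then vanishes on $[j,j+1]$.

**Summation over the past**

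Let $b_j=\int_j^{j+1}\omega Z/Z(j)\,dt$. It is at least $\int_0^1\omega\,dt$ times the minimum of $Z/Z(j)$ on $[j,j+1]$. Each negative moment of $b_j$ is therefore bounded uniformly in $j$. From $M_1\ge b_0$ and $M_1\ge Z(j)b_j$ we get

$$
Z(j)/M_1\le Z(j)^\vartheta\,b_0^{-\vartheta}\,b_j^{\vartheta-1}.
$$

Moreover

$$
\|Z(j)^\vartheta\|_{16}=e^{(-\lambda\vartheta+8\alpha^2\vartheta^2)j}\le e^{-\kappa j}.
$$

Hölder's inequality gives $\|Z(j)/M_1\|_8\le Ke^{-\kappa j}$. Combining this with Eq. (A1) and summing over $j$ proves Eq. (12).

## Appendix B: The resolvent

We use the notation of Sec. 2.3 and assume $\tau\le1$. No constant in this appendix depends on $A$ or $n$. The condition $\lambda\ge25\alpha^2$ implies

$$
\ell/2-24\sigma^2\ge\alpha^2/4. \tag{B1}
$$

Let $\nu$ be the measure $w(t)dt$ on $(0,\infty)$ together with an atom of mass $\chi$ at $0$. In $L^2(\nu)$ we have $\langle u_a,v_b\rangle=X_{ab}+\chi$. Write $v\otimes u$ for the operator $f\mapsto v\langle u,f\rangle$. By Eq. (B1), $E[\|u_a\|^2\|v_a\|^2]<\infty$. Thus

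$$
\mathcal K=E[v_a\otimes u_a]
$$

is of trace class, and its kernel is $e^{\sigma^2|t-s|/2}$. Let $\Pi$ be the orthogonal projection onto the functions supported at $0$.

We shall prove that $R=(1-\mathcal K/\tau^2)^{-1}$ exists, and that there is a number $0\le\bar\Psi\le K\tau$ such that

$$
\left\|\langle u_a,Rv_b\rangle+\bar\Psi\delta_{ab}\right\|_6\le K\tau^{3/2}, \tag{B2}
$$

$$
|{\rm tr}[(1-\Pi)(R-1)]|\le K/\tau. \tag{B3}
$$

**A Riccati equation**

Let $P$ solve

$$
P'=\sigma^2P+\sigma^2/\tau^2-wP^2,\qquad P(0)=\sigma/\tau. \tag{B4}
$$

Put $\gamma=wP$ and $\bar\gamma=(\sigma/\tau)e^{-\ell t/2}$. Then

$$
\gamma'=(\sigma^2-\ell)\gamma+\bar\gamma^2-\gamma^2,\qquad\gamma(0)=\bar\gamma(0).
$$

The function $\bar\gamma$ is a supersolution, because $\ell\ge2\sigma^2$. Zero is a strict subsolution, and so is $\bar\gamma-\ell$ as long as it is nonnegative. Hence $P$ exists for all $t$, is positive, and satisfies

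$$
\bar\gamma-\ell\le\gamma\le\bar\gamma. \tag{B5}
$$

Define

$$
\Phi(t,s)=\exp\int_s^t\left(\frac{\sigma^2}2-\gamma\right),\qquad\Psi(s)=\int_s^\infty w(t)\Phi(t,s)^2dt,\qquad\bar\Psi=\sigma^2\int_0^\infty\Psi\,ds.
$$

Equation (B4) implies $P'\ge(\sigma^2-2\gamma)P+\sigma^2/\tau^2$, and therefore

$$
\sigma^2\int_0^t\Phi(t,s)^2ds\le\tau^2P(t)\le\sigma\tau e^{\ell t/2}. \tag{B6}
$$

It also implies $\partial_t(\Phi^2/P)\le-w\Phi^2$, so that $\Psi\le1/P=w/\gamma$. From $\gamma\ge0$ we have in addition $\Psi\le2w/\ell$. Use the first bound with Eq. (B5) where $\bar\gamma\ge2\ell$, and the second bound elsewhere. This gives

$$
\Psi(t)\le4w/\bar\gamma=(4\tau/\sigma)e^{-\ell t/2}. \tag{B7}
$$

In particular $\bar\Psi\le K\tau$.

**Factorization**

Define

$$
(Vf)(t)=\int_{[0,t)}e^{\sigma^2(t-s)/2}P(s)f(s)\,\nu(ds).
$$

This operator is Hilbert–Schmidt, because $wP^2$ is bounded and $\ell>\sigma^2$. By Gronwall's inequality $1+V$ is injective, so it is invertible. Let $\Lambda$ denote multiplication by $1$ for $t>0$ and by $1-\chi/\tau^2=-1/(\sigma\tau)$ at $t=0$. We claim that

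$$
1-\mathcal K/\tau^2=(1+V)\Lambda(1+V^*). \tag{B8}
$$

Both sides are symmetric, and they agree at $(0,0)$ by the definition of $\Lambda$. For $s=0<t$, the kernel on the right is $e^{\sigma^2t/2}P(0)\Lambda(0)=-e^{\sigma^2t/2}/\tau^2$, as required. For $0<s<t$ it is $e^{\sigma^2(t-s)/2}Q(s)$, where

$$
Q(s)=P(s)+\chi P(0)^2\Lambda(0)e^{\sigma^2s}+\int_0^se^{\sigma^2(s-s')}w(s')P(s')^2ds'.
$$

Since $\chi P(0)=1+\sigma\tau$, we have $Q(0)=-1/\tau^2$. Equation (B4) gives $Q'=\sigma^2(Q+1/\tau^2)$, so $Q\equiv-1/\tau^2$. This proves Eq. (B8) and the existence of $R$.

**Matrix elements**

Put $\tilde u_a=(1+V)^{-1}u_a$ and $\tilde v_a=(1+V)^{-1}v_a$. Both equal $1$ at the atom, and both start from $1-\chi P(0)=-\sigma\tau$ at $t=0+$. For $t>0$, Itô's formula gives

$$
d\tilde u_a=(\sigma^2/2-\gamma)\tilde u_a\,dt-\sigma u_a\,dW_a,\qquad d\tilde v_a=(\sigma^2/2-\gamma)\tilde v_a\,dt+\sigma v_a\,dW_a.
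$$

We have $\|u_a(t)\|_{12}=\|v_a(t)\|_{12}=e^{6\sigma^2t}$. Variation of constants, Burkholder's inequality and Eq. (B6) give

$$
\|\tilde u_a(t)\|_{12}^2+\|\tilde v_a(t)\|_{12}^2\le K\tau\,e^{(\ell/2+12\sigma^2)t}. \tag{B9}
$$

By Eq. (B8),

$$
\langle u_a,Rv_b\rangle=-\chi\sigma\tau+\int_0^\infty w\,\tilde u_a\tilde v_b\,dt.
$$

We evaluate the integral by applying Itô's formula to $\Psi\tilde u_a\tilde v_b$, using $\Psi'=-w-(\sigma^2-2\gamma)\Psi$. Because $u_av_a=1$, the cross variation of $\tilde u_a$ and $\tilde v_b$ is the *deterministic* quantity $-\sigma^2\delta_{ab}\,dt$. The boundary term at infinity vanishes in $L^6$, by $\Psi\le2w/\ell$ and Eqs. (B1) and (B9). We obtain

$$
\langle u_a,Rv_b\rangle+\bar\Psi\delta_{ab}=-\chi\sigma\tau+\sigma^2\tau^2\Psi(0)+\sigma\int_0^\infty\Psi\,(\tilde u_av_b\,dW_b-\tilde v_bu_a\,dW_a).
$$

The two constants on the right are at most $K\tau^2$ in absolute value. By Eqs. (B7), (B9) and (B1), the squared $L^6$ norm of the stochastic integral is at most

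$$
K\tau^3\int_0^\infty e^{(-\ell/2+24\sigma^2)t}dt\le K\tau^3.
$$

This proves Eq. (B2).

Since $R-1=R\mathcal K/\tau^2$, Eq. (B2) also gives

$$
|{\rm tr}(R-1)|=\tau^{-2}\left|E[\langle u_1,Rv_1\rangle]\right|\le K/\tau.
$$

Finally, $(1+V)^{-1}$ maps the indicator of $\{0\}$ to the function equal to $1$ at $0$ and to $-\chi P(0)\Phi(t,0)$ for $t>0$. Hence

$$
{\rm tr}(\Pi R)=-\sigma\tau+\chi P(0)^2\Psi(0),
$$

which is bounded because $\Psi(0)\le1/P(0)$. This proves Eq. (B3).

## Appendix C: Moments of the determinant

We prove the Lemma with

$$
\theta=1-\bar\Psi/z.
$$

We have $|\theta-1|\le K/A$, so $\theta\ge1/2$ for large $A$. We take $n\ge A$.

The paths $W_1,\dots,W_m$ form a Poisson process $\mathcal P$ whose intensity is $n$ times Wiener measure. We use two facts about it [11]. The Mecke formula states that the expectation of a sum over the $j$-element subsets of $\mathcal P$ equals $n^j/j!$ times the expectation of the summand for $j$ independent paths added to $\mathcal P$. The Fock space isometry states that, for square-integrable $F$,

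$$
E[F^2]=\sum_{k\ge0}\frac{n^k}{k!}E\left[\Big(\sum_{T\subset\{1,\dots,k\}}(-1)^{k-|T|}E_{\mathcal P}\big[F(\mathcal P\cup\{W'_a\}_{a\in T})\big]\Big)^2\right], \tag{C1}
$$

where the $W'_a$ are independent Brownian paths.

We also use Gram's inequality, $|\det[\langle f_a,g_b\rangle]|\le\prod_a\|f_a\|\|g_a\|$, and elementary properties of Fredholm determinants [12].

**The mean**

For a trace-class operator $L$ and any $\theta\ne0$,

$$
E\left[\theta^{|\mathcal P|}\det\Big(1-L-\frac1{\theta z}\sum_{a\in\mathcal P}v_a\otimes u_a\Big)\right]=e^{n(\theta-1)}\det(1-L-\mathcal K/\tau^2). \tag{C2}
$$

This is an operator form of the identity in Ref. [9]. To prove it, let $\mathcal F_k$ be the $k$th derivative at zero of $M\mapsto\det(1-L-M)$. By the Fredholm expansion and Gram's inequality, it is a multilinear form on the trace class whose norm is at most $\exp({\rm tr}|L|)$.

A determinant is affine in each rank-one direction. The determinant on the left of Eq. (C2) is therefore the sum, over subsets $T\subset\mathcal P$, of $\mathcal F_{|T|}$ evaluated at the operators $v_a\otimes u_a/(\theta z)$ with $a\in T$. By the Mecke formula, the subsets of size $k$ contribute

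$$
\frac{e^{n(\theta-1)}}{k!}\,\mathcal F_k(\mathcal K/\tau^2,\dots,\mathcal K/\tau^2).
$$

The series converges absolutely, and its sum is the right side of Eq. (C2).

Given the paths, the off-diagonal $Y_{ab}$ are independent. In $E[\Delta]$ they may thus be replaced by $HX_{ab}$. The matrix in Eq. (15) then has the entries $\theta_H\delta_{ab}-\langle u_a,\Gamma_Hv_b\rangle/z$, where

$$
\theta_H=\theta+\frac{H-1}{\ell z},\qquad\Gamma_H=\Pi+H(1-\Pi).
$$

Sylvester's identity and Eq. (C2), with $\Gamma_Hv_a$ in place of $v_a$, give for $H$ near $1$

$$
E[\Delta]=e^{n(\theta_H-1)}\det(1-\Gamma_H\mathcal K/\tau^2). \tag{C3}
$$

At $H=1$ this is nonzero, because $R$ exists.

For fixed $m$, each monomial in the $Y_{ab}$ occurring in $\Delta$ is integrable, since at $H=1$ its conditional mean is at most $\prod_a(1+\|u_a\|)(1+\|v_a\|)$. Hence $D\Delta$ is integrable, and $E[D\Delta\mid m]=\partial_HE[\Delta\mid m]$ at $H=1$.

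By Gram's inequality, the polynomials $E[\Delta\mid m]$ grow at most exponentially in $m$ on bounded sets of complex $H$. The Poisson average may therefore be differentiated term by term. Equation (C3) gives

$$
\frac{E[D\Delta]}{E[\Delta]}=\frac1{\ell\tau^2}-{\rm tr}[(1-\Pi)(R-1)].
$$

By Eq. (B3), the last assertion of Eq. (16) holds once $\tau=A/n$ is small enough.

**An exact formula for the second moment**

From now on $H=1$. Put $\eta_{ab}=Y_{ab}-X_{ab}$, so that $\eta_{aa}=0$, and

$$
\mathsf M_{ab}=\theta\delta_{ab}-\frac{\langle u_a,v_b\rangle}z,\qquad\mathsf G_{ab}=(\theta-1)\delta_{ab}-\frac{\langle u_a,Rv_b\rangle}z,\qquad\mathsf F=\mathsf G-\frac\eta z.
$$

We claim that

$$
\frac{E[\Delta^2]}{(E[\Delta])^2}=\sum_{k\ge0}\frac{n^k}{k!}E[(\det\mathsf F_k)^2], \tag{C4}
$$

where $\mathsf F_k$ is the matrix $\mathsf F$ of a block of size $k$.

We first need a bordered form of Eq. (C2). For fixed vectors $f_1,\dots,f_j,g_1,\dots,g_j$ and a fixed $j\times j$ matrix $\Omega$,

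$$
E_{\mathcal P}\det\begin{pmatrix}\Omega_{ii'}-\langle f_i,g_{i'}\rangle/z&-\langle f_i,v_b\rangle/z\\-\langle u_a,g_{i'}\rangle/z&\mathsf M_{ab}\end{pmatrix}=E[\Delta]\,\det\left[\Omega_{ii'}-\frac{\langle f_i,Rg_{i'}\rangle}z\right]. \tag{C5}
$$

For invertible $\Omega$, apply Sylvester's identity and Eq. (C2) with $L=z^{-1}\sum_{ii'}(\Omega^{-1})_{ii'}\,g_i\otimes f_{i'}$. The result is $E[\Delta]\det\Omega\,\det(1-RL)$, which equals the right side. Both sides are polynomials in $\Omega$, so Eq. (C5) holds for all $\Omega$.

Call a set $\mathfrak m$ of off-diagonal positions a *matching* if its rows are distinct and its columns are distinct. A superscript $\mathfrak m$ will mean that these rows and columns are deleted. Given the paths, the $\eta_{ab}$ are independent and centered, so different monomials in $\eta$ are orthogonal. Hence

$$
E[\Delta^2\mid\mathcal P]=\sum_{\mathfrak m}s_{\mathfrak m}(\det\mathsf M^{\mathfrak m})^2,\qquad s_{\mathfrak m}=\prod_{(a,b)\in\mathfrak m}\frac{E[\eta_{ab}^2\mid W_a,W_b]}{z^2}. \tag{C6}
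$$

Group the matchings by the set of paths they touch, say $j$ paths, and apply the Mecke formula. Each touched path has lost its row or its column, so its diagonal entry does not occur in $\mathsf M^{\mathfrak m}$. With the touched paths fixed, Gram's inequality bounds $|\det\mathsf M^{\mathfrak m}|$ by a constant times $\prod_a(\theta+\|u_a\|\|v_a\|/z)$, the product being over the other paths. The minor is thus square integrable, and Eq. (C1) applies to it.

Evaluate the inner expectations in Eq. (C1) by Eq. (C5), placing in the border the surviving rows and columns of the touched paths and those of the added paths. The alternating sum over $T$ changes the diagonal constant of the added paths from $\theta$ to $\theta-1$. For $j'$ added paths the sum therefore equals $\pm E[\Delta]\det\mathsf G_{j+j'}^{\mathfrak m}$. We obtain

$$
\frac{E[\Delta^2]}{(E[\Delta])^2}=\sum_{j,j'\ge0}\frac{n^{j+j'}}{j!\,j'!}\,E\Big[\sum_{\mathfrak m\text{ touching exactly }\{1,\dots,j\}}s_{\mathfrak m}(\det\mathsf G_{j+j'}^{\mathfrak m})^2\Big].
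$$

All terms are nonnegative. By exchangeability, those with $j+j'=k$ add up to $n^k/k!$ times the expected sum over *all* matchings in $\{1,\dots,k\}$. The expansion (C6), applied to $\mathsf G$ in place of $\mathsf M$, identifies this expectation as $E[(\det\mathsf F_k)^2]$. This proves Eq. (C4).

**Size of the entries**

For one unit belonging to the pair $(a,b)$,

$$
x-X_{ab}=\int_0^\infty w\,u_av_b\left(e^{\alpha\sqrt\varepsilon B(t)-\alpha^2\varepsilon t/2}-1\right)dt.
$$

The integrand has $L^6$ norm at most $K\sqrt{\varepsilon t}\,e^{(3\alpha^2-\ell)t}$, so $\|x-X_{ab}\|_6\le K\sqrt\varepsilon$. The $r$ units of the pair are conditionally independent. Burkholder's inequality and $\|x\|_6\le K$ give

$$
\|\eta_{ab}\|_6\le K\sqrt{\varepsilon/r}+Kn^{-3/2}\le K\tau^{3/2}.
$$

By Eq. (B2) and the choice of $\theta$, every entry of $\mathsf F$, diagonal or not, has $L^6$ norm at most a number $\beta=K\tau^{3/2}/z$. It satisfies

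$$
n\beta^2\le K/A. \tag{C7}
$$

**Size of the determinants**

The entries of $\mathsf F$ are dependent, because each path enters both a row and a column. We show that nevertheless

$$
E[(\det\mathsf F_k)^2]\le(3k\beta^2)^k. \tag{C8}
$$

Define a function of $W_b$ by

$$
\varrho_b=\left(1+\beta^{-6}E[\mathsf F_{ab}^6\mid W_b]\right)^{1/6}\qquad(a\ne b).
$$

The $\varrho_b$ are independent, $\varrho_b\ge1$ and $E[\varrho_b^6]\le2$. Put

$$
L_a=\sum_{b\le a}\mathsf F_{ab}^2/\varrho_b^2,\qquad L'_a=\sum_{b>a}\mathsf F_{ab}^2/\varrho_b^2.
$$

Dividing column $b$ by $\varrho_b$ and applying Hadamard's inequality to the rows gives

$$
(\det\mathsf F_k)^2\le\prod_b\varrho_b^2\sum_{T\subset\{1,\dots,k\}}\ \prod_{a\in T}L_a\prod_{a\notin T}L'_a.
$$

For $a=1,2,\dots$ in turn, reveal the path $W_a$ and the private and auxiliary noises of row $a$. Then $L_a$ is known after step $a$. Given the earlier steps, each of its terms has conditional $L^3$ norm at most $\beta^2$. Successive conditioning gives

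$$
\Big\|\prod_{a\in T}L_a\Big\|_3\le(k\beta^2)^{|T|}.
$$

Revealing the rows in the opposite order gives the corresponding bound for the $L'_a$. By Hölder's inequality, each of the $2^k$ sets $T$ contributes at most $2^{k/3}(k\beta^2)^k$ to the expectation. This proves Eq. (C8).

Finally, $(3k)^k\le9^kk!$. By Eq. (C7) we can fix $A$ so large that $9n\beta^2\le1/2$. Equations (C4) and (C8) then give

$$
\frac{E[\Delta^2]}{(E[\Delta])^2}\le\sum_{k\ge0}(9n\beta^2)^k\le2.
$$

With $A$ fixed, a sufficiently large $n_0$ gives all the assertions of the Lemma. ∎
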